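# Approximating Concavely Parameterized Optimization Problems in a Fixed Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution path of a problem that is concave in one parameter can be approximated within $\varepsilon$ by $O(1/\sqrt\varepsilon)$ solutions. Many problems have much shorter paths, and we determine how many solver calls are needed to approximate these. With $d$ parameters and any fixed number $r\ge2$ of rounds of parallel calls, problems of complexity at most $N$ need
$$\Theta\big(N^{1-2/r}\,\varepsilon^{-d/r}\big)$$
calls, for all $N$ between a constant and the worst-case order $\varepsilon^{-d/2}$. There is no logarithmic gap. For regularized problems with one or two parameters, $N$ can be taken to be the size of a smallest approximate path. In particular, with one parameter three rounds reduce $O(1/\sqrt\varepsilon)$ to $O((N/\varepsilon)^{1/3})$. The algorithm needs no step-size oracle.

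## 1 Introduction

**Problem description.** Let $I=[-1,1]^d$. Other boxes are handled by an affine change of the parameters. We are given a set $D$ and a function $f:I\times D\to\mathbb R$ with two properties:

1. Each function $f(\cdot,x)$ is concave.
2. The function $h(t)=\inf_{x\in D}f(t,x)$ is finite and continuous, and its supergradients at interior points form a set of Euclidean diameter at most a known number $R$.

Let $0<\varepsilon\le R$. Following [9], a set $P\subseteq D$ is an *$\varepsilon$-path* if every $t\in I$ has an $x\in P$ with $f(t,x)\le h(t)+\varepsilon$. The least size of such a set is the *$\varepsilon$-path complexity*.

The problem is accessed through a *solver*. This is an arbitrary measurable rule that, at an interior point $t$, returns an $x$ with
$$f(t,x)\le h(t)+\eta,\qquad \eta:=\varepsilon/(14\sqrt d),$$
together with the value and a supergradient of $f(\cdot,x)$ at $t$. In a *round*, an algorithm makes a batch of calls chosen from the answers of earlier rounds. Its output consists of solutions returned by the solver. We count calls, and not the computation between rounds.

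We measure the difficulty of a problem as follows. A concave piecewise affine function $w$ subdivides $I$ into the polytopes on which it is affine. A *flag* is a chain $F_0\subset\dots\subset F_d$ of faces of this subdivision with $\dim F_i=i$. The *$\varepsilon$-complexity* $N_\varepsilon$ is the least number of flags of such a $w$ with $|w-h|\le\varepsilon$.

Suppose that $f$ is affine in $t$ and has an $\varepsilon$-path $P$ of size $n$. Then we may take $w=\min_{x\in P}f(\cdot,x)$. For $d=1$ this gives $N_\varepsilon\le2n$. For $d=2$ the graph of $w$ lies on a 3-polytope with at most $n+5$ facets, and Euler's formula gives $N_\varepsilon\le12(n+5)$.

**Motivation.** Regularized learning problems have the form $l_0(x)+\sum_k t_kl_k(x)$, which is affine in $t$. Here a solver call is a training run. Many runs can be made at once, so the waiting time is governed by the number of rounds, and the total work by the number of calls. One would like few rounds, and little work whenever the path is short.

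**Previous work.** Giesen, Laue, Mueller and Swiercy [9] proved for $d=1$ that the path complexity is $O(\sqrt{R/\varepsilon})$, and that this is tight in the worst case. Their algorithm makes $O(1/\sqrt\varepsilon)$ successive calls to an oracle that supplies quadratic lower bounds of bounded curvature. Ndiaye et al. [12] adapted this approach to other classes of losses. The sandwich algorithm analyzed by Rote [16] reaches the same order from values and tangents. Several parameters are treated in [4, 13]. The worst-case order $\varepsilon^{-d/2}$ is classical in polytope approximation [5, 7, 11], where sequential adaptive algorithms were studied by Kamenev [10].

The closest instance-dependent result is due to Daskalakis, Diakonikolas and Yannakakis [6]. For planar convex curves they show that the Chord algorithm exceeds the optimal size by a factor $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, and that every algorithm loses a factor $\Omega(\log\log(1/\varepsilon))$. They do not restrict the number of rounds.

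Several of our tools are borrowed. Face and flag counts are used as measures of approximation complexity in [1, 17, 18]. Our last round is a packing of regions of Macbeath type [3, 8], counted by a volume product as in Arya, da Fonseca and Mount [2]. Hiding one level of an instance per round is the usual pattern of parallel lower bounds [14].

**Contributions.** Fix $d\ge1$ and $r\ge2$, and let $N$ lie between a constant and $(R/\varepsilon)^{d/2}$. We show that the optimal expected number of calls for problems with $N_\varepsilon\le N$ is
$$\Theta\big(N^{1-2/r}(R/\varepsilon)^{d/r}\big).$$
The upper bound (Theorem 15) is attained by a randomized algorithm whose output is always correct. The lower bound (Theorem 6) also holds for exact solvers and for algorithms that may err.

At $r=2$ the parameter $N$ cancels, and for $d=1$ we recover the bound of [9]. The substance of the result is the range $r\ge3$: every further round gives an asymptotic gain as soon as $N=o((R/\varepsilon)^{d/2})$, and we determine this gain up to a constant. The algorithm samples parameters according to a power of the volume of slopes that are still possible there. Raising this power from round to round is what avoids logarithmic losses.

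## 2 Structural Upper Bound

This section bounds moments of the volume of near-optimal regions in terms of $N_\varepsilon$.

We write $|K|$ for volume, $\|\cdot\|$ for the Euclidean norm, and $K^\circ=\{p: p\cdot v\le1\ \text{for all } v\in K\}$. The notation $\lesssim$ hides constants that depend only on $d$, $r$ and, in this section, the exponents $\theta$ and $\gamma$.

By John's theorem, every convex body $K$ satisfies $c+E\subseteq K\subseteq c+dE$ for some point $c$ and centered ellipsoid $E$. Since $|E||E^\circ|$ depends only on $d$, it follows that
$$|K-K|\lesssim|K|\qquad\text{and}\qquad |K|\,|(K-K)^\circ|\gtrsim1.\tag{1}$$

Let $u=-h$ on $I$ and $u=+\infty$ elsewhere. We assume here that $u$ is 1-Lipschitz on $I$ and that $\varepsilon\le1/2$. Section 4 explains this normalization.

**Definition 1.** *Let $I_1=(1-\eta)I$ and $G=\{p:\|p\|\le4\}$. For $p\in G$ let $\varphi_p(t)=u(t)-p\cdot t$ and $m_p=\min_{I_1}\varphi_p$, and put*
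$$K_p=\{t\in I_1:\varphi_p(t)\le m_p+\eta\},\qquad \kappa(p)=|K_p|/\eta^d .$$

**Lemma 2.** *Let $\Sigma_1,\dots,\Sigma_n$ be $d$-simplices of total volume $O(1)$, and let $0\le\theta<1$. Then*
$$\sum_j\int_{\Sigma_j}|(\Sigma_j-t)^\circ|^\theta\,dt\lesssim n^\theta .$$

*Proof.* Let $\beta_0,\dots,\beta_d$ be the barycentric coordinates of a simplex $\Sigma$. For interior $t$, the simplex $(\Sigma-t)^\circ$ has vertices $-\nabla\beta_i/\beta_i(t)$, and hence volume $\big((d!)^2|\Sigma|\prod_i\beta_i(t)\big)^{-1}$. The Dirichlet integral of $\prod_i\beta_i^{-\theta}$ converges, so the $j$th summand is a constant times $|\Sigma_j|^{1-\theta}$. Now apply Hölder's inequality. ☐

**Lemma 3.** *Let $w$ be a convex piecewise affine function on $I$ with $N$ flags.*

*(a) $I$ is tiled by $N$ simplices on each of which $w$ is affine.*

*(b) $G$ is covered by $O(N)$ simplices of total volume $O(1)$. Each of them has a point $z\in I$ that minimizes $w(t)-p\cdot t$ over $I$ for all $p$ in the simplex.*

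*Proof.* The barycentric subdivision has one simplex per flag, which proves (a).

For a vertex $z$ of the subdivision, let $C_z$ be the set of all $p$ for which $z$ is a minimizer. These pointed polyhedra tile $\mathbb R^d$. The faces of $C_z$ correspond, with inclusion reversed, to the faces of the subdivision that contain $z$. So the $C_z$ have $N$ flags in total.

Cut a pointed polyhedron by a halfspace $H^+$ whose boundary $H$ avoids its vertices. Every flag of the result has the form
$$F_1\cap H,\dots,F_j\cap H,\ F_j\cap H^+,\dots,F_d\cap H^+$$
for an old flag $(F_i)$ and some $0\le j\le d$. Thus a cut multiplies the number of flags by at most $d+1$. Intersect all $C_z$ with a generic simplex of volume $O(1)$ that contains $G$, and subdivide barycentrically. ☐

**Theorem 4.** *For $0<\gamma\le1$,*
$$\int_G\kappa^{1-\gamma}\lesssim N_\varepsilon^{1-\gamma},\qquad \int_G\kappa^{1+\gamma}\lesssim N_\varepsilon^{1-\gamma}\varepsilon^{-d\gamma},\qquad \int_G\kappa\lesssim N_\varepsilon^{1-\gamma}\varepsilon^{-d\gamma/2}.$$

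*Proof.* Let $w$ be convex and piecewise affine, with $N_\varepsilon$ flags and $|w-u|\le\varepsilon$. The function $\varphi_p$ is 5-Lipschitz on $I$. For $t\in K_p$ and $s\in I$ we therefore have $\varphi_p(t)\le\varphi_p((1-\eta)s)+\eta\le\varphi_p(s)+\varepsilon$, and so
$$w(t)-p\cdot t\le w(s)-p\cdot s+3\varepsilon.\tag{2}$$

Let $p\in G$ be interior to a simplex $\Sigma$ from Lemma 3(b), with minimizer $z$. For $t\in K_p$ and $q\in\Sigma$, inequality (2) gives
$$(q-p)\cdot(t-z)\le w(t)-w(z)-p\cdot(t-z)\le3\varepsilon .$$
Hence $\kappa(p)\lesssim|(\Sigma-p)^\circ|$, and Lemma 2 gives the first bound.

For the second bound let $J(t)=\{p\in G:t\in K_p\}$. Suppose that $t$ is interior to a simplex $\Sigma$ from Lemma 3(a), on which $w$ has slope $\bar p$. Then (2) gives $J(t)\subseteq\bar p+3\varepsilon(\Sigma-t)^\circ$. By Lemma 2,
$$\int_{I_1}|J(t)|^{1-\gamma}dt\lesssim(\varepsilon^dN_\varepsilon)^{1-\gamma}.\tag{3}$$

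Let $c+E$ be the John ellipsoid of $K_p$, and let $t\in c+E/2$. For $q\in J(t)$ and $v\in E/2$ we have $t+v\in K_p$, and
$$(q-p)\cdot v\le\varphi_p(t+v)-\varphi_p(t)+\eta\le2\eta .$$
So $|J(t)|\le(4\eta)^d|E^\circ|\lesssim1/\kappa(p)$ on a constant fraction of $K_p$. Consequently
$$\kappa(p)^{1+\gamma}\lesssim\eta^{-d}\int_{K_p}|J(t)|^{-\gamma}dt .$$
Integrate over $p$, exchange the integrals and use (3). This gives the second bound. The third follows from the first two by the Cauchy–Schwarz inequality. ☐

For $\gamma=1$ the three bounds do not involve $N_\varepsilon$. The last step is then a $d$-dimensional form of the argument in [9, Lemma 4].

## 3 Lower Bound

We construct a random problem with many independent search tasks. Each task consists of $r+1$ nested levels, and a round is unlikely to uncover more than one of them.

Scale so that $R=2\sqrt d$. Let $\delta=1/n$ for a positive integer $n$, and put
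$$\rho_1=\frac1{8(r+1)},\qquad q=\Big(\frac{\delta^2\rho_1}{4\varepsilon}\Big)^{1/r},\qquad\rho_j=\rho_1q^{1-j}.$$
We will choose $n$ so that $q\ge2$.

Let $u_0(t)=\sum_i\psi(t_i)$, where $\psi$ interpolates $s^2/2$ linearly between the points of $\delta\mathbb Z$. A *site* is a point $c\in\delta\mathbb Z^d$ in the interior of $I$. There are at least $n^d$ sites. If $a_c$ is the tangent plane of $\|t\|^2/2$ at $c$, then
$$u_0(t)\ge a_c(t)+\tfrac{\delta^2}2\|v\|_1,\qquad v=(t-c)/\delta,$$
with equality for $\|v\|_\infty\le1$.

Independently at each site, set $z_0=0$ and, for $j=1,\dots,r$, draw $z_j$ uniformly from the $\ell_1$-ball of radius $\rho_j$ about $z_{j-1}$. Put $z_{r+1}=z_r$ and
$$b_j(v)=\rho_1+\dots+\rho_j+\Big(1-\frac j{r+1}\Big)\|v-z_j\|_1,\qquad0\le j\le r+1 .$$
*Level $j$* of the site is the function $a_c(t)+\frac{\delta^2}2b_j(v)$. It is a maximum of at most $2^d$ affine pieces. Level $r+1$ is a single piece.

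Let $D$ consist of the affine pieces of $u_0$ and of levels $1,\dots,r+1$ of all sites, and let $f(t,x)=-x(t)$. All slopes lie in $[-1,1]^d$. The solver is exact and breaks ties by a fixed order of the labels of the pieces.

**Lemma 5.** *For $1\le j\le r+1$, let $B_j$ be the closed $\ell_1$-ball of radius $2(r+1)\rho_j$ about $z_{j-1}$.*

*(a) $B_1\supseteq\dots\supseteq B_{r+1}$. If $v\notin B_j$, then no piece of level $j$ or higher of this site is optimal.*

*(b) Every $\varepsilon$-path contains level $r+1$ of every site.*

*(c) The function $h$ is piecewise affine with $O(n^d)$ flags.*

*Proof.* The balls are nested because $\rho_j+2(r+1)\rho_{j+1}\le2(r+1)\rho_j$. The triangle inequality gives
$$b_j(v)-b_{j-1}(v)\le2\rho_j-\|v-z_{j-1}\|_1/(r+1),$$
which is negative outside $B_j$. This proves (a).

The ball $B_1$ has radius $1/4$, so the regions $c+\delta B_1$ of different sites are disjoint. For $j\le r$ we have $b_j(z_r)\le\rho_1+\dots+\rho_r$. So at $v=z_r$, level $r+1$ exceeds every other piece by at least $\delta^2\rho_{r+1}/2=2\varepsilon$. This proves (b).

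In each grid cube of side $\delta$ only $O(1)$ pieces are ever optimal. Hence only $O(1)$ flags have their vertex in that cube, which proves (c). ☐

**Theorem 6.** *For fixed $d$ and $r$ there is a constant $N_0$ with the following property. Let $N_0\le N\le(R/\varepsilon)^{d/2}$. Consider the problems that are affine in $t$ and for which $h$ is itself piecewise affine with at most $N$ flags. If an $r$-round algorithm finds an $\varepsilon$-path with probability at least $2/3$ on each of them, then on one of them its expected number of calls is*
$$\Omega\big(N^{1-2/r}(R/\varepsilon)^{d/r}\big).$$
*This holds even with an exact solver.*

*Proof.* Take $n=\lfloor(c_0N)^{1/d}\rfloor$ and $N_0=1/c_0$. If the constant $c_0>0$ is small enough, then $q\ge2$, and $h$ has at most $N$ flags.

Fix a site and use its coordinates $v$. Let $Q_k$ be the number of calls of round $k$ in $B_1$. Let $\mathcal E_k$ be the event that, for each $j\le k$, no call of round $j$ lies in $B_{j+1}$.

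Condition on the random bits of the algorithm, on all other sites, and on $z_1,\dots,z_{k-1}$. By Lemma 5(a) and induction over the rounds, these data determine whether $\mathcal E_{k-1}$ holds. If it does, they also determine all answers before round $k$, and hence the calls of round $k$.

The point $z_k$ is still uniform in a ball of radius $\rho_k$. So each of these calls lies in $B_{k+1}$ with probability at most $\pi=(2(r+1)/q)^d$, and with probability zero if it is outside $B_1$. Therefore
$$\Pr(\mathcal E_{k-1}\setminus\mathcal E_k)\le\pi\,\mathbb EQ_k .$$

On $\mathcal E_r$ no call lies in $B_{r+1}$, and the algorithm fails by Lemma 5. Hence $\sum_k\mathbb EQ_k\ge2/(3\pi)$. Summing over the sites, the expected number of calls is at least a constant times
$$n^dq^d\gtrsim n^d(n^2\varepsilon)^{-d/r}\gtrsim N^{1-2/r}\varepsilon^{-d/r}.$$
Some problem in the family attains at least this average. ☐

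## 4 Generic Algorithm

Scale $f$ and $\varepsilon$ so that $R=1/2$. For a convex function $F$, we write $\partial_\eta F(t)$ for the set of $p$ with $F(s)\ge F(t)+p\cdot(s-t)-\eta$ for all $s$.

All calls will be made at points $t_i\in I_1$. The returned value and supergradient give an affine function $\ell_i\le u$ with $\ell_i(t_i)\ge u(t_i)-\eta$. Its slope $p_i$ lies in $\partial_\eta u(t_i)$.

The first round includes the call $t_0=0$. For every subgradient $p$ of $u$ at an interior point and every unit vector $v$,
$$p_0\cdot v\le u(v)-u(0)+\eta\le p\cdot v+1 .$$
After adding $p_0\cdot t$ to $f$ we may therefore assume that $u$ is 1-Lipschitz on $I$. This changes neither the $\varepsilon$-paths nor $N_\varepsilon$, and the calls of the first round will not depend on $p_0$. Testing with $s=t+\eta v$ now shows that
$$\|p\|\le2\quad\text{for all }t\in I_1\text{ and }p\in\partial_\eta u(t).\tag{4}$$

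### 4.1 Certificate and algorithm

The certificate at $t$ is a set that contains every slope which $u$ can still have there.

**Definition 7.** *Given the calls made so far, let*
$$L(t)=\max_i\ell_i(t),\qquad y(p)=\min_i\big(\ell_i(t_i)+\eta-p\cdot t_i\big),\qquad g(t,p)=L(t)-p\cdot t-y(p).$$
*Define*
$$S(t)=\{p\in G:g(t,p)\le\eta\},\qquad\Omega_p=\{t\in I_1:g(t,p)\le\eta\},$$
*and let $\|v\|_t=\eta^{-1}\max_{p,p'\in S(t)}(p-p')\cdot v$.*

The function $g$ is convex in each argument, and further calls can only increase it. Also,
$$\min_i\varphi_p(t_i)\le y(p)\le\min_i\varphi_p(t_i)+\eta.\tag{5}$$

**Observation 8.** *Let $t\in I_1$, and let $p_t$ be a subgradient of $L$ at $t$.*

*(a) $\|p_t\|\le2$ and $g(t,p_t)\le0$. The set $S(t)$ is a convex body that contains $\partial_\eta L(t)$ and $\partial_\eta u(t)$.*

*(b) If $p\in G$, $\lambda\ge1$ and $g(t,p)\le\lambda\eta$, then $p\in p_t+\lambda(S(t)-p_t)$.*

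*Proof.* By (5) and $L\le u$, both $F=L$ and $F=u$ satisfy
$$g(t,p)\le F(t)-p\cdot t-\inf_s\big(F(s)-p\cdot s\big).$$
The set $\partial_\eta L(t)$ lies in the convex hull of the $p_i$. Together with (4) and the continuity of $g$, this gives (a). Part (b) follows from the convexity of $g(t,\cdot)$. ☐

**Lemma 9.** *Let $t\in I_1$, $\|v\|_t<1$ and $F\in\{L,u\}$. Then $F(t+v)-F(t)=q\cdot v$ for some $q\in S(t)$. In particular $t\pm v\in I$, and $u(t+v)+u(t-v)-2u(t)\le\eta$.*

*Proof.* We use the following formula for closed convex functions [15, Section 23]:
$$\sup_{p\in\partial_\eta F(t)}p\cdot v=\inf_{\lambda>0}\frac{F(t+\lambda v)-F(t)+\eta}\lambda .$$
Let $\bar p$ be a subgradient of $F$ at $t$, and let $e(\lambda)=F(t+\lambda v)-F(t)-\lambda\bar p\cdot v\ge0$. Then
$$\inf_{\lambda>0}\frac{e(\lambda)+\eta}\lambda\le\max_{p\in S(t)}(p-\bar p)\cdot v<\eta .$$
The quotient is at least $\eta$ for $\lambda\le1$. For $\lambda>1$ it is at least $e(1)$, by convexity. Hence
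$$\bar p\cdot v\le F(t+v)-F(t)\le\max_{p\in S(t)}p\cdot v,$$
and $q$ exists because $S(t)$ is convex. For the last claims, apply this to $u$ with $v$ and $-v$. ☐

**Lemma 10.** *Let $s,t\in I_1$ and $a=\|s-t\|_t<1$. Then $S(t)$ lies in a translate of $(1+a)S(s)$, and $S(s)$ lies in a translate of $(1-a)^{-1}S(t)$.*

*Proof.* By Lemma 9, $L(s)-L(t)=q\cdot(s-t)$ with $q\in S(t)$. For $p\in G$ put $\lambda=\max\{1,g(t,p)/\eta\}$. Both $p$ and $q$ lie in $p_t+\lambda(S(t)-p_t)$, so
$$|g(s,p)-g(t,p)|=|(q-p)\cdot(s-t)|\le\lambda a\eta .$$
If $p\in S(t)$, this gives $g(s,p)\le(1+a)\eta$. If $p\in S(s)$, it gives $\lambda\le1/(1-a)$. Both claims now follow from Observation 8(b). ☐

The algorithm takes an estimate $N$ of the complexity. Put
$$X=\frac{\varepsilon^{-d}}{N^2},\qquad\theta_1=0,\qquad\theta_k=1-\frac{r-k}{2dr}\quad(2\le k\le r).$$
The intensity of round $k$ is
$$\lambda_k(t)=N^{1+\theta_k}X^{k/r}\,|S(t)|^{\theta_k},$$
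where $S(t)$ is computed from the rounds before $k$. Note that $\lambda_1=NX^{1/r}$ needs no data, and that $\lambda_r(t)=\varepsilon^{-d}|S(t)|$.

---

**Algorithm 1** ROUNDPATH

**Input:** a solver, $\varepsilon$, $r\ge2$, and $1\le N\le(R/\varepsilon)^{d/2}$
**Output:** an $\varepsilon$-path for $I$

1. In rounds $k=1,\dots,r-1$, call the solver at the points of a Poisson process on $I_1$ with intensity $\lambda_k$. In round 1, also call it at $0$.
2. With the data so far, choose $s_1,s_2,\ldots\in I_2:=(1-2\eta)I$ such that $\|s_j-s_i\|_{s_i}\ge1/2$ for all $i<j$. Stop when no point can be added.
3. In round $r$, call the solver at all $s_j$ and return these solutions.

---

**Lemma 11.** *Step 2 stops after $O\big(\int_{I_1}\lambda_r\big)$ points, and the output is always an $\varepsilon$-path.*

*Proof.* Let $U_j=\{s_j+v:\|v\|_{s_j}\le1/6\}$. For such $v$, Lemma 9 gives $s_j+2v\in I$. Hence $U_j\subseteq(I_2+I)/2=I_1$.

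If $t\in U_i\cap U_j$ with $i<j$, then Lemma 10 gives
$$\|s_j-s_i\|_{s_i}\le\tfrac16+\tfrac76\cdot\tfrac65\cdot\tfrac16<\tfrac12,$$
a contradiction. So the $U_j$ are disjoint. By Lemma 10 and (1),
$$\int_{U_j}|S(t)|\,dt\gtrsim|U_j|\,|S(s_j)|=(\eta/6)^d\,\big|(S(s_j)-S(s_j))^\circ\big|\,|S(s_j)|\gtrsim\varepsilon^d .$$
This bounds the number of points.

Now let $t\in I$ and $t'=(1-2\eta)t$. When Step 2 stops, $t'=s_j+v$ with $\|v\|_{s_j}<1/2$ for some $j$. Let $x$ be the solution returned at $s_j$. The function $F=-f(\cdot,x)$ is convex and at most $u$. By Lemma 9,
$$F(t')\ge2F(s_j)-F(s_j-v)\ge2u(s_j)-2\eta-u(s_j-v)\ge u(t')-3\eta .$$
Convexity also gives $F(t')\le(1-2\eta)F(t)+2\eta u(0)$. Therefore
$$(1-2\eta)\big(u(t)-F(t)\big)\le(1-2\eta)\big(u(t)-u(t')\big)+2\eta\big(u(0)-u(t')\big)+3\eta\le7\sqrt d\,\eta .$$
Since $1-2\eta\ge1/2$, we get $f(t,x)-h(t)\le14\sqrt d\,\eta=\varepsilon$. ☐

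### 4.2 Analysis of the generic algorithm

We follow one slope $p\in G$ at a time. Let $z_p$ minimize $\varphi_p$ on $I_1$, and put
$$\Delta_p=y(p)-m_p+\eta>0,\qquad\sigma_p(t)=\min\Big\{1,\frac{\eta-g(t,p)}{\Delta_p}\Big\}.$$
The function $\sigma_p$ is concave, and it is nonnegative on $\Omega_p$. Since $L\le u$, we have $\sigma_p(z_p)=1$. Hence, for $0\le s\le1$,
$$\sigma_p\ge s\quad\text{on}\quad z_p+(1-s)(\Omega_p-z_p).\tag{6}$$

The next lemma links the observed volume $|S(t)|$ to the unknown quantity $\kappa(p)$.

**Lemma 12.** *If $t\in\Omega_p$, then $|S(t)|\gtrsim\sigma_p(t)^d/\kappa(p)$.*

*Proof.* Write $z=z_p$, $\sigma=\sigma_p(t)$ and $K=K_p$. By convexity, every $s\in I_1$ satisfies
$$s-z\in\frac{\varphi_p(s)-m_p+\eta}\eta\,(K-z).\tag{7}$$
Moreover $\varphi_p-m_p\le10\sqrt d$ on $I_1$. So $K$ contains a translate of $\frac\eta{10\sqrt d}I_1$, and
$$Q=\frac{\sigma\eta}{10\sqrt d}(K-K)^\circ$$
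lies in the unit ball. By (1), $|Q|\gtrsim\sigma^d/\kappa(p)$.

Let $q\in Q$ and $y_i=\ell_i(t_i)+\eta-p\cdot t_i$. Then $y_i\ge\varphi_p(t_i)$ and $y_i\ge y(p)$. From (7) and $\sigma\le1$ we obtain
$$y_i-q\cdot(t_i-z)\ge y_i-\sigma(y_i-m_p+\eta)\ge y(p)-\sigma\Delta_p .$$
Taking the minimum over $i$ gives
$$g(t,p+q)\le g(t,p)+\sigma\Delta_p-q\cdot(t-z)\le\eta-q\cdot(t-z).$$
Since $Q$ is symmetric, at least half of its volume satisfies $q\cdot(t-z)\ge0$. For these $q$, the point $(p_t+p+q)/2$ has norm at most $4$ and lies in $S(t)$ by convexity. Thus $|S(t)|\ge2^{-d-1}|Q|$. ☐

**Lemma 13.** *If $1-\frac1{2d}\le\theta\le1$, then*
$$\int_{I_1}|S(t)|^\theta dt\lesssim\int_G|\Omega_p|\,\kappa(p)^{1-\theta}dp .$$

*Proof.* By Fubini's theorem and Lemma 12, the left side is
$$\int_G\int_{\Omega_p}|S(t)|^{\theta-1}dt\,dp\lesssim\int_G\kappa(p)^{1-\theta}\int_{\Omega_p}\sigma_p(t)^{-1/2}dt\,dp .$$
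By (6), the part of $\Omega_p$ where $\sigma_p<s$ has volume at most $d\cdot s\,|\Omega_p|$. So the last inner integral is $O(|\Omega_p|)$. ☐

**Lemma 14.** *Fix $p\in G$. Let $\Omega$ and $\Omega'$ be the set $\Omega_p$ before and after a Poisson round, with $\Omega=I_1$ before the first round. Suppose that the intensity is at least $\lambda>0$ on $H=(z_p+\Omega)/2$. Then, conditionally on the earlier rounds,*
$$\mathbb E|\Omega'|\lesssim1/\lambda+|K_p| .$$

*Proof.* Take $z_p$ as the origin for all dilations. Let
$$A(a)=\{t\in H:\varphi_p(t)\le m_p+a\},\qquad A(\infty)=H .$$
For $0<a<a'$, convexity gives $A(a')\subseteq(a'/a)A(a)$. So $|A(a)|$ is continuous for $a>0$, and $|A(3\eta)|\le3^d|K_p|$.

Split the process into two independent processes of half the intensity. The first is used to choose a level $a$. Let $a_1$ be the least value of $\varphi_p-m_p$ at its points in $H$. Let $a_2$ be the least $a\ge3\eta$ with $|A(a)|\ge1/\lambda$. Either number is $\infty$ if it does not exist. Put $a=\max\{a_1,a_2\}$ and $A=A(a)$.

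For $v\ge|A(3\eta)|$, the event $|A(a_1)|>v$ requires that a fixed set $A(b)$ of volume $v$ contain no point of the first process. This has probability at most $e^{-\lambda v/2}$. Also $|A(a_2)|\le\max\{1/\lambda,|A(3\eta)|\}$. Hence
$$\mathbb E|A|\lesssim1/\lambda+|K_p| .$$

It remains to show that $\mathbb E|\Omega'|\lesssim|A|$ conditionally on the first process. If $a=\infty$, then $|\Omega'|\le|\Omega|=2^d|A|$. Otherwise $|A|\ge1/\lambda$. With $L$ taken after the round, define the convex set
$$W=\{t\in\Omega:L(t)-p\cdot t\le m_p+a+2\eta\}.$$
It contains $A$ because $L\le u$, and it contains $\Omega'$ by (5). Every call $t_i\in W$ has $\varphi_p(t_i)\le m_p+a+3\eta\le m_p+2a$. So all calls in $W\cap H$ lie in $2A$.

Let $\|\cdot\|_A$ be the norm with unit ball $A-A$. Fix $t\in\Omega$ with $\|t\|_A\ge8n+4$, where $n\ge1$, and consider
$$T_j=\frac{2j+1}{\|t\|_A}\,t+\frac12A,\qquad j=1,\dots,n .$$
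The coefficient of $t$ is at most $1/4$, so $T_j\subseteq H$. The points of $T_j$ have norm between $2j+\frac12$ and $2j+\frac32$. Hence the $T_j$ are disjoint from each other and from $2A$.

If $t\in W$, then all $T_j$ lie in $W$ by convexity, and so they contain no point of the second process. Therefore
$$\Pr(t\in W)\le\exp\big(-n\tfrac\lambda22^{-d}|A|\big)\le\exp(-n2^{-d-1}).$$
Integrating over $t$ and using (1),
$$\mathbb E|\Omega'|\le\sum_{n\ge0}(8n+12)^d\,|A-A|\,\exp(-n2^{-d-1})\lesssim|A|.\qquad\square$$

**Theorem 15.** *Fix $d\ge1$ and $r\ge2$, and let $1\le N\le(R/\varepsilon)^{d/2}$. On every problem, ROUNDPATH returns an $\varepsilon$-path after $r$ rounds. Its expected number of calls, and hence the expected size of the path, is*
$$O\Big(\max\{1,N_\varepsilon/N\}\cdot N^{1-2/r}(R/\varepsilon)^{d/r}\Big).$$
*For $r=2$ the first factor can be omitted.*

*Proof.* Correctness is Lemma 11. Put $\mu=\max\{1,N_\varepsilon/N\}$ and $M_k=\mathbb E\int_{I_1}\lambda_k$. By Lemma 11, the expected number of calls is $O(1+M_1+\dots+M_r)$. We have $X\ge1$ and $NX^{1/r}=N^{1-2/r}\varepsilon^{-d/r}$, so it suffices to prove
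$$M_k\lesssim\mu NX^{1/r}\qquad(1\le k\le r).$$
This is clear for $k=1$.

Let $1\le k<r$, and write $\theta=\theta_k$ and $\theta'=\theta_{k+1}$. Fix $p\in G$. On the set $H$ of Lemma 14,
$$\lambda_k\gtrsim N^{1+\theta}X^{k/r}\kappa(p)^{-\theta}.$$
For $k=1$ this holds because $\theta=0$. For $k>1$ it follows from (6) and Lemma 12. So after round $k$,
$$\mathbb E|\Omega_p|\lesssim N^{-1-\theta}X^{-k/r}\kappa(p)^\theta+\varepsilon^d\kappa(p).$$
Lemma 13 with exponent $\theta'$ now gives
$$M_{k+1}\lesssim N^{\theta'-\theta}X^{1/r}\int_G\kappa^{1-(\theta'-\theta)}\;+\;N^{1+\theta'}X^{(k+1)/r}\varepsilon^d\int_G\kappa^{2-\theta'}.\tag{8}$$

We bound both terms by Theorem 4, using $N_\varepsilon^{1-\gamma}\le\mu N^{1-\gamma}$. The exponents increase strictly, so the first bound of that theorem applies with $\gamma=\theta'-\theta$. It shows that the first term of (8) is $O(\mu NX^{1/r})$. For the second term there are two cases.

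(i) If $k+1<r$, use the second bound with $\gamma=1-\theta'$. The term is at most a constant times
$$\mu N^{1+\theta'}X^{(k+1)/r}(\varepsilon^dN)^{\theta'}=\mu NX^{(k+1)/r-\theta'}\le\mu N,$$
because $\theta_{k+1}\ge(k+1)/r$.

(ii) If $k+1=r$, then $\theta'=1$ and the term equals $\int_G\kappa$. The third bound with $\gamma=2/r$ shows that it is $O(\mu NX^{1/r})$.

For $r=2$ only $\gamma=1$ has been used, so $\mu$ does not appear. ☐

The last statement of the theorem explains the range of $N$: no problem needs more than $O((R/\varepsilon)^{d/2})$ calls.

**Corollary 16.** *Fix $d\ge1$ and $r\ge2$, and let $N_0\le N\le(R/\varepsilon)^{d/2}$.*

*(a) On problems with $N_\varepsilon\le N$, the optimal worst-case expected number of calls in $r$ rounds is $\Theta(N^{1-2/r}(R/\varepsilon)^{d/r})$.*

*(b) For $d\in\{1,2\}$, the same holds on problems that are affine in $t$ and have $\varepsilon$-path complexity at most $N$.*

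*(c) If no estimate of the complexity is given, the optimal worst-case ratio of the expected number of calls to $N_\varepsilon$ is $\Theta((R/\varepsilon)^{d/r})$.*

*Proof.* Part (a) combines Theorems 6 and 15. In (b) we have $N_\varepsilon=O(N)$, as shown in the introduction, and the problems of Theorem 6 have path complexity at most $N$. For (c), use Theorem 15 with $N=1$ and Theorem 6 with $N=N_0$. ☐

## 5 Applications

Let $f(t,x)=l_0(x)+\sum_{k=1}^dt_kl_k(x)$ with all $l_k\ge0$, and let $t\in[a,b]^d$ with $a>0$. The supergradient that the solver must report is $(l_1(x),\dots,l_d(x))$. So any training method with additive error $\eta$ can be used, and no dual solution is needed.

A value of $R$ is also easy to obtain. Choose any $x_0$ and put $M=f((b,\dots,b),x_0)$. The function $h$ is concave, nonnegative and nondecreasing on the nonnegative orthant. Hence a supergradient $p$ at $t\in[a,b]^d$ satisfies $p\ge0$ and $p\cdot t\le h(t)-h(0)\le M$. After rescaling the box we may take $R=(b-a)M/a$.

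### 5.1 Support vector machines

For a soft-margin support vector machine on $n$ points, the zero classifier gives $M=bn$. Let $N\le\sqrt{R/\varepsilon}$ be a bound on the $\varepsilon$-path complexity. Then three rounds with $O((NR/\varepsilon)^{1/3})$ expected training runs produce an $\varepsilon$-path, compared with the $O(1/\sqrt\varepsilon)$ successive runs of [9]. With a separate cost for each class we have $d=2$, and for $N\le R/\varepsilon$ three rounds need $O(N^{1/3}(R/\varepsilon)^{2/3})$ expected runs.

### 5.2 Matrix completion

For matrix completion with squared loss and a trace norm penalty, the zero matrix gives $M=\sum Y_{ij}^2$, summed over the observed entries $Y_{ij}$. Given a bound $N\le\sqrt{R/\varepsilon}$ on the path complexity, an $\varepsilon$-path is found in $r$ rounds by solving $O(N^{1-2/r}(R/\varepsilon)^{1/r})$ semidefinite programs in expectation.

Theorem 6 concerns black-box solvers. It does not exclude faster methods that use the algebraic structure of these two problems.
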